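# How Fast Does Accelerated Dual Smoothing Converge?

Claude

*Autonomous unpublished manuscript*

## A The question and the answers

This section poses the question, summarizes the answers, and compares them with earlier work.

Bruer, Tropp, Cevher, and Becker [1] recover sparse vectors and low-rank matrices by running an accelerated method on a smoothed dual problem. They prove an $O(1/k)$ error bound in both cases [1, Props. C.3, C.4]. Their proofs must account for every dual solution, because surplus measurements make the dual solution set large. What does the method do once it reaches this set, and do the two problems really converge alike?

They do not. Momentum keeps the dual iterate moving, and each contact with the boundary of the solution set appears as primal error. Corners cause isolated bursts of error, while curvature causes a steady error of order $k^{-6}$.

### A.1 Setting

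Let $f$ be the $\ell_1$ norm on $\mathbb R^d$ or the Schatten 1-norm on $\mathbb R^{d_1\times d_2}\cong\mathbb R^d$, with dual norm $f^\circ$. Fix a signal $x^\natural\ne0$, a matrix $A\in\mathbb R^{m\times d}$, and $\mu>0$. Put $f_\mu=f+\frac\mu2\|\cdot\|^2$, where the norm is Euclidean. Recall that
$$\partial f(x^\natural)=\{E+W:\ W\in T^\perp,\ f^\circ(W)\le1\}.$$
For vectors, $E$ is the sign vector and $T$ is the coordinate subspace of the support. For a matrix of rank $r$, $E$ is the polar factor and $T$ is the tangent space to the rank-$r$ manifold.

Let $S$ denote soft thresholding of entries or singular values at level 1. With $L=\|A\|^2/\mu$, define
$$x(z)=\mu^{-1}S(A^Tz),\qquad h(z)=L^{-1}\big[f_\mu^*(A^Tz)-\langle A^Tz,x^\natural\rangle+f_\mu(x^\natural)\big].$$
The function $h\ge0$ is convex, and its gradient $L^{-1}A(x(z)-x^\natural)$ is 1-Lipschitz. The Auslender–Teboulle algorithm [1, 2] starts from $z_0=\bar z_0=0$ and $\theta_0=1$, and repeats
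$$\begin{aligned}
&y_k=(1-\theta_k)z_k+\theta_k\bar z_k,&& x_k=x(y_k),&& g_k=\nabla h(y_k),\\
&\bar z_{k+1}=\bar z_k-g_k/\theta_k,&& z_{k+1}=y_k-g_k,&&\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2,
\end{aligned}$$
with $\theta_{k+1}>0$. On this problem it coincides with Nesterov's method and with FISTA [3]. Following the stopping rule in [1], we measure time by
$$K(\varepsilon)=\min\{k:\|x_k-x^\natural\|<\varepsilon\}.$$

We assume the exact recovery condition in its closed form.

**(R)** The null space of $A$ meets the closed descent cone of $f_\mu$ at $x^\natural$ only at the origin.

This condition is open in $A$, and Gaussian matrices satisfy it with high probability above the phase transition [4]. It says that $\langle E+\mu x^\natural,v\rangle+f(P_{T^\perp}v)>0$ for every nonzero null vector $v$. By compactness and Hahn–Banach, it holds exactly when $A$ is injective on $T$ and some $z^\circ$ satisfies
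$$P_TA^Tz^\circ=E+\mu x^\natural,\qquad f^\circ(P_{T^\perp}A^Tz^\circ)<1.$$
The dual solution set then has dimension $m-\dim T$. Below, the constants $c,C>0$ may depend on the instance.

### A.2 Summary of results

- **Both problems.** We always have $\sum_kk^3\|x_k-x^\natural\|<\infty$. Hence the error is $o(k^{-3})$ and $K(\varepsilon)=o(\varepsilon^{-1/4})$ (Theorem B.5).
- **Sparse vectors.** The exponent 3 is optimal: every $\gamma>3$ is the exact decay exponent of some instance (Theorem C.2). Even so, $K(\varepsilon)$ is always polylogarithmic (Theorem B.6).
- **Low-rank matrices.** On a nonempty open set of matrices $A$, the rescaled error $k^6(x_k-x^\natural)$ has a nonzero limit, so $K(\varepsilon)\asymp\varepsilon^{-1/6}$ (Theorem C.4). This order is the worst possible, up to logarithms, whenever the limiting certificate has at most one extra unit singular value (Theorem B.6).

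### A.3 Related work

Without acceleration, dual ascent converges geometrically on these problems [5, 6]. Under (R), this also follows from Lemma B.3(a). Geometric rates are known under error bounds when the momentum is capped, restarted, or constant [7–9]. For the unmodified method, they are known under strong convexity [10] and near a unique nondegenerate solution [11, 12]. Our examples show that they can fail when the solution is not unique, even for a piecewise quadratic function.

The closest result is that of Liu, Wang, and Liu [13], who obtain an objective rate of $o(k^{-6})$ for FISTA under a local error bound. Here that corresponds to an error of $o(k^{-3})$ and to $K(\varepsilon)=o(\varepsilon^{-1/3})$. Step 1 in the proof of Theorem B.5 is a version of their result. We strengthen it to summability, improve the stopping time, and show that their exponent is sharp.

The mechanical view of acceleration comes from [14]. The mechanism behind Theorem C.2 is known in granular physics as inelastic collapse [15, 16].

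## B Upper bounds

This section rewrites the algorithm as the motion of a particle and bounds the total impulse that the particle receives.

### B.1 The iteration as a moving particle

Define the clock $\tau_k=\theta_{k-1}^2$, its decrements $\pi_{k+1}=\tau_k-\tau_{k+1}=\theta_k\tau_k$, and the velocity $u_k=(\bar z_k-z_k)/\tau_k$. Since $\theta_k\sim2/k$,
$$\tau_k\sim4k^{-2},\qquad\pi_k\sim8k^{-3},\qquad\beta_k:=\pi_{k+1}/\pi_k=1-O(1/k),\qquad \beta_k<1.$$
Substitution gives $u_1=0$ and, for $k\ge1$,
$$\begin{aligned}
y_k&=z_k+\pi_{k+1}u_k,& u_{k+1}&=u_k-g_k/\pi_{k+1},\\
z_{k+1}&=z_k+\pi_{k+1}u_{k+1},&\bar z_{k+1}&=\bar z_k+\tau_k(u_{k+1}-u_k).
\end{aligned}\tag{1}$$
While $g_k=0$, the particle $z_k=\bar z-\tau_ku$ flies in a straight line toward the target $\bar z$.

**Fact B.1** (Basic estimate [3, Lem. 4.1 and proof of Thm. 4.4]). *For $k\ge1$,*
$$h(z_k)/\tau_k+\tfrac12\|\bar z_k-z^\circ\|^2\le\tfrac12\|z^\circ\|^2.$$
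*In particular, all dual iterates have norm at most $2\|z^\circ\|$.*

**Lemma B.2** (Energy). *Write $g_k'=\nabla h(z_k)$. For any convex $h$ with 1-Lipschitz gradient, the recursion (1) gives*
$$h(z_{k+1})+\tfrac12\|g'_{k+1}\|^2+\tfrac12\pi_{k+1}^2\|u_{k+1}\|^2\le h(z_k)+\tfrac12\pi_{k+1}^2\|u_k\|^2-\tfrac12\|g_k-g_k'\|^2.$$
*In particular, $h(z_k)+\frac12\|z_k-z_{k-1}\|^2$ is nonincreasing for $k\ge2$.*

*Proof.* Apply $h(p)\ge h(q)+\langle\nabla h(q),p-q\rangle+\frac12\|\nabla h(p)-\nabla h(q)\|^2$ to the pairs $(y_k,z_{k+1})$ and $(z_k,y_k)$. Add the results and use (1). □

### B.2 Local structure

We work with matrices. A vector instance becomes a matrix instance with the same iterates if we place the signal on the diagonal and also measure each off-diagonal entry with weight $\|A\|$.

Put $X(Y)=\mu^{-1}S(Y)$ and $\xi(Y)=P_TY-E-\mu x^\natural$. Let $X_r(Y)$ be the part of $X(Y)$ that belongs to the top $r$ singular values. We abbreviate $\xi(A^Tz)$ to $\xi(z)$.

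**Lemma B.3** (Error bounds and linearization). *Assume (R). For all $z$,*
$$\|P_{T^\perp}x(z)\|\le C\langle\nabla h(z),z-z^\circ\rangle.\tag{2}$$

*(a) If $z$ ranges over a bounded set and $h(z)$ is small, then*
$$\|x(z)-x^\natural\|^2\asymp h(z)\asymp\|\nabla h(z)\|^2,\qquad \|\xi(z)\|\le C\|\nabla h(z)\|.$$

*(b) For each $Y_\infty\in\partial f_\mu(x^\natural)$ there is a symmetric operator $D$ on $T$, with $0\prec D\preceq\mu^{-1}I$, such that*
$$X_r(Y)-x^\natural=D\xi(Y)+o(\|\xi(Y)\|)\quad\text{as }Y\to Y_\infty.$$

*Proof.* Let $x=x(z)$. Since $A^Tz\in\partial f_\mu(x)$,
$$\langle A^Tz,x-x^\natural\rangle\ge f_\mu(x)-f_\mu(x^\natural)\ge\langle E+\mu x^\natural,x-x^\natural\rangle+f(P_{T^\perp}x).$$
Subtracting $\langle A^Tz^\circ,x-x^\natural\rangle$ proves (2). Together with injectivity on $T$, this gives $\|x-x^\natural\|\le C\|\nabla h(z)\|$ on bounded sets. Strong convexity gives $\frac\mu2\|x-x^\natural\|^2\le Lh(z)$.

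Next, $Y-\mu X(Y)\in\partial f(X(Y))\subset\partial f(X_r(Y))$. The polar factor and the tangent space vary smoothly on the rank-$r$ manifold. Therefore, when $X(Y)$ is near $x^\natural$,
$$\|\xi(Y)\|\le\operatorname{dist}(Y,\partial f_\mu(x^\natural))\le C\|X(Y)-x^\natural\|.\tag{3}$$
For any $Y'\in\partial f_\mu(x^\natural)$, convexity of $f_\mu^*$ gives $Lh(z)\le\langle A^Tz-Y',x-x^\natural\rangle$. Combining this with (3) completes (a).

Near $\partial f_\mu(x^\natural)$ there is a gap after the $r$th singular value. Thus $X_r$ is the gradient of the smooth function $\frac1{2\mu}\sum_{i\le r}(\sigma_i(Y)-1)^2$, and $X_r(Y-\xi(Y))=x^\natural$. The expansion follows with $D$ equal to the Hessian at $Y_\infty$, which vanishes on $T^\perp$.

Near a relative interior point of $\partial f_\mu(x^\natural)$ we have $X_r=X$. At such a point $0\preceq D\preceq\mu^{-1}I$, and (3) gives $D\succeq C^{-1}I$ on $T$. These bounds extend to the boundary by continuity. □

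**Lemma B.4** (Stability). *If the eigenvalues of $\Gamma$ lie in $(0,1]$, then*
$$\mathcal S_\Gamma(p,q)=\big((I-\Gamma)(2p-q),\,p\big)$$
*is a strict contraction in some norm.*

*Proof.* Each eigenvalue $\lambda$ of $\Gamma$ contributes the roots of $t^2-2(1-\lambda)t+(1-\lambda)$. They have modulus $\sqrt{1-\lambda}<1$. □

### B.3 Error and stopping time

**Theorem B.5** (Summable error). *Assume (R). Then*
$$\sum_kk^3\|x_k-x^\natural\|<\infty.$$
*Consequently $K(\varepsilon)=o(\varepsilon^{-1/4})$. The limits $z_\infty=\lim z_k$ and $u_\infty=\lim u_k$ exist.*

*Proof.* **Step 1: the velocity is bounded.** Set
$$\mathcal E_k=\tfrac12\|u_k\|^2+\frac{h(z_k)+\frac12\|g_k'\|^2}{\pi_k^2},\qquad\Delta_k=\frac{\|g_k\|^2+\|g_k'\|^2}{\pi_k^2}.$$
Lemma B.2 yields
$$\mathcal E_k-\mathcal E_{k+1}\ge\frac{\|g'_k\|^2+\|g_k-g_k'\|^2}{2\pi_k^2}-(\beta_k^{-2}-1)\frac{h(z_k)}{\pi_k^2}.$$
By Fact B.1 and Lemma B.3(a), eventually $h(z_k)\le C\|g_k'\|^2$. So for large $k$,
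$$\mathcal E_{k+1}\le\mathcal E_k-c\Delta_k,\qquad\mathcal E_k\le\tfrac12\|u_k\|^2+C\Delta_k.\tag{4}$$
Thus $u_k$ is bounded. Both $z_k$ and $y_k$ take steps of size $O(\pi_k)$ and converge to a minimizer $z_\infty$.

**Step 2: the error outside $T$.** Let $n_k=\|P_{T^\perp}x_k\|$. By (1) and (2),
$$n_k/\pi_{k+1}\le C\langle u_k-u_{k+1},y_k-z^\circ\rangle.$$
Sum by parts. Since $u_k$ is bounded and the path $(y_k)$ has finite length, $\sum k^3n_k<\infty$.

**Step 3: the error inside $T$.** Apply Lemma B.3(b) at $A^Tz_\infty$. The remainder $R_k=x_k-X_r(A^Ty_k)$ is normal to the rank-$r$ manifold at a point that tends to $x^\natural$, so $P_TR_k=o(\|R_k\|)$. Also $\|P_{T^\perp}R_k\|\le n_k+o(\|\xi(y_k)\|)$. Hence
$$x_k-x^\natural=D\xi(y_k)+o(\|\xi(y_k)\|)+O(n_k).\tag{5}$$

Let $A_T$ be the restriction of $A$ to $T$. The operator $\Gamma=L^{-1}A_T^TA_TD$ has eigenvalues in $(0,1]$. Since $\xi$ is affine, the pair $\Xi_k=(\xi(z_k),\xi(z_{k-1}))$ satisfies
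$$\Xi_{k+1}=\mathcal S_\Gamma\Xi_k+o(\|\Xi_k\|)+O(n_k).$$
In the norm of Lemma B.4, eventually $\|\Xi_{k+1}\|\le(1-c)\|\Xi_k\|+Cn_k$. Therefore $\sum k^3\|\Xi_k\|<\infty$, and (5) proves the summability.

Now (1) shows that $u_k$ converges. The smallest error over $n\le k<2n$ is $o(n^{-4})$, which bounds $K(\varepsilon)$. □

A finer argument, deferred to Section D.1, improves the stopping time.

**Theorem B.6** (Stopping times). *Assume (R).*

*(a) For sparse vectors, $K(\varepsilon)=O(\log^C(1/\varepsilon))$.*

*(b) For low-rank matrices, suppose that at most $r+1$ singular values of $A^Tz_\infty$ are $\ge1$. Then $K(\varepsilon)=O(\varepsilon^{-1/6}\log^7(1/\varepsilon))$.*

## C Slow instances

This section gives the lower bounds. Throughout, $x^\natural\ne0$ and $\mu>0$ are arbitrary, and
$$\dim T+3\le m\le d-2.$$
For matrices we also assume $d_1,d_2\ge r+4$.

Both constructions take place in two dual coordinates $w\in\mathbb R^2$. We write $w_k,\bar w_k,\hat w_k$ for these components of $z_k,\bar z_k,y_k$. The algorithm starts at rest, so we must first set $w$ in motion.

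**Lemma C.1** (Launching). *Fix $R\ge1$ and a $2\times2$ matrix $B$, with $\|B\|<1$ for vectors and $B=I$ for matrices. There are $t_*>0$ and distinct $\varrho_1,\varrho_2\in(0,1/(4R))$ with the following property.*

*For all small $\delta>0$ and all $G_1,G_2\in\mathbb R^2$ of norm at most $R$, there is a matrix $A$, continuous in $(G_1,G_2)$, that satisfies (R). With $k_*=\lceil t_*/\delta\rceil$:*

*(a) From step $k_*$ on, $w$ follows (1) for the function $\frac\lambda2\|S(Bw)\|^2$. For vectors, $\lambda=1$. For matrices, $Bw$ is read as a $1\times2$ matrix and $0\le1-\lambda=O(\delta^2)$.*

*(b) The other dual coordinates converge geometrically, and $\|x_k-x^\natural\|=\mu^{-1}\|S(B\hat w_k)\|+O(\mathrm e^{-ck})$.*

*(c) The points $w_{k_*}$ and $\bar w_{k_*}$ lie in the span of $G_1,G_2$. As $\delta\to0$, uniformly in $G_1,G_2$,*
$$w_{k_*}\to\varrho_1G_1+\varrho_2G_2,\qquad\bar w_{k_*}\to G_1+G_2.$$

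The proof appears in Section D.2.

### C.1 Sparse vector recovery

We send the particle into a corner, timed so that it bounces infinitely often as the clock runs out.

**Theorem C.2** (Every exponent above three occurs). *For each $\gamma>3$ there is a matrix $A$ satisfying (R) for which the sparse recovery iterates obey*
$$0<\limsup_{k\to\infty}k^\gamma\|x_k-x^\natural\|<\infty.$$

*Proof.* Choose $0<a<b<1$ with
$$ab=\frac{27}{64},\qquad\gamma=3+\frac{2\log(1/b)}{\log(b/a)}.$$
This is possible because the last expression ranges over $(3,\infty)$. Take unit vectors $n_1,n_2$ with $\langle n_1,n_2\rangle=-(a+b)/(1+ab)$, and let $B$ have rows $n_i/2$.

Describe a position by $v^i=\langle n_i,w\rangle-2$ and a velocity by $u^i=\langle n_i,u\rangle$. The force vanishes for $v\in[-4,0]^2$. Beyond the wall $v^i=0$, the gradient is $\frac14v^in_i$.

Put $\eta=\frac13\min\{a,b-a\}$. Call a state *good* if $v\le0$, $u^1>0$, $\bar v^1>0$, and the slopes $\zeta=-u^2/u^1$ and $\chi=-\bar v^2/\bar v^1$ satisfy
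$$|\zeta-a|\le\eta,\qquad|\chi-b|\le\eta.$$
The constants in the $O(1/k)$ terms below depend only on $a$ and $b$. Taking $\delta$ small makes all these terms small.

**Step 1: one collision.** From a good state, the particle recedes from wall 2. The point $\hat w_k$ first crosses wall 1 at the index with $\tau_{k+1}<\bar v^1/u^1\le\tau_k$. For the next eight steps,
$$v^2=-\bar v^1\big(\chi-\zeta+O(1/k)\big)<0,$$
so wall 2 plays no role.

Let $p_j$ and $q_j$ be the $v^1$ coordinates of $w_{k+j}$ and $\hat w_{k+j}$, in units of $\pi_{k+1}u^1$. Then $q_0=t\in(0,1]$, $p_0=t-1$, and
$$p_{j+1}=q_j-\tfrac14(q_j)_+,\qquad q_j=p_j+\beta_{k+j}(p_j-p_{j-1}).$$
With every $\beta$ replaced by 1, the values $q_0,\dots,q_7$ are
$$t,\quad1+\tfrac t2,\quad\tfrac32,\quad\tfrac32-\tfrac{3t}8,\quad\tfrac98-\tfrac{9t}{16},\quad\tfrac9{16}(1-t),\quad-\tfrac{27}{64}t,\quad-\tfrac{27}{64}(1+t).$$
The exit velocity is $p_8-p_7=-27/64=-ab$, whatever the value of $t$. The recursion is Lipschitz, so the true values differ by $O(1/k)$.

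Thus $u$ changes by $-(1+ab+O(1/k))u^1n_1$. By (1), the target changes by $-(1+ab+O(1/k))\bar v^1n_1$. After we exchange the labels of the walls,
$$u\mapsto(M+O(1/k))u,\qquad\bar v\mapsto(M+O(1/k))\bar v,\qquad M=\begin{pmatrix}a+b&1\\-ab&0\end{pmatrix}.\tag{6}$$
The collision time $\bar v^1/u^1$ is multiplied by at most $(a+\eta)/(b-\eta)+O(1/k)<1$. Hence collision indices grow at least geometrically.

**Step 2: shooting.** Up to $O(1/k)$, both slopes are transformed by $\phi(t)=ab/(a+b-t)$. This map sends $[a-\eta,a+\eta]$ into its interior, while $\phi(b-\eta)<b-\eta$ and $\phi(b+\eta)>b+\eta$.

In Lemma C.1, take $G_2=0$ and let $G_1$ have inner products $\Lambda(1,-a)$ with $n_1,n_2$. At step $k_*$,
$$\zeta=a,\qquad\chi=\frac{2+a\Lambda}{\Lambda-2}+o(1)\quad(\delta\to0).$$
The fraction decreases from $\infty$ to $a$ on $\Lambda>2$. So, for suitable $R$ and small $\delta$, there is a compact interval of parameters $\Lambda$ with good states that $\chi$ maps onto $[b-\eta,b+\eta]$.

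The slope after the next collision is continuous in $\Lambda$, since locally it can be read at a fixed index of the following flight. It takes values beyond both endpoints. Some compact subinterval therefore again has good states and is mapped onto $[b-\eta,b+\eta]$. Repeat, and choose $\Lambda$ in the intersection of these nested intervals. The state is then good after every collision.

The far walls $v^i=-4$ are never crossed. Indeed, $u^1+u^2$ is positive in each flight and monotone during each collision, so $v^1+v^2$ increases. This sum exceeds $-4$ at step $k_*$ and exceeds $-4+c$ from the first collision on, while $v^1,v^2\le O(1/k)$.

**Step 3: the rate.** The functionals $bu^1+u^2$ and $a\bar v^1+\bar v^2$ are left eigenvectors of $M$, with eigenvalues $b$ and $a$. On good states their moduli are comparable to $\|u\|$ and $\|\bar v\|$. The relative errors in (6) are summable. At the $n$th collision, therefore,
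$$\|u\|\asymp b^n,\qquad\|\bar v\|\asymp a^n,\qquad k_n\asymp(b/a)^{n/2}.$$
The largest penetration in this collision has order $\pi_{k_n}\|u\|\asymp k_n^{-3}b^n\asymp k_n^{-\gamma}$. There is none between collisions. Lemma C.1(b) completes the proof. □

In this example $h(z_{k_n+3})\asymp k_n^{-2\gamma}$. Thus the exponent 6 in the objective bound of [13] cannot be raised, even for piecewise quadratic functions. The diagonal embedding transfers the example to matrices.

### C.2 Low-rank matrix recovery

For matrices, the boundary of the dual solution set is curved. A particle that slides along it with steps of size $k^{-3}$ needs a centripetal force of size $k^{-6}$. Only the primal error can supply this force.

Let $\varphi(z)=\sigma_{r+1}(A^Tz)-1$. Call an instance satisfying (R) *sliding* if

- $\sigma_{r+1}(A^Tz_\infty)=1>\sigma_{r+2}(A^Tz_\infty)$;
- $\varphi(y_k)>0$ for all large $k$;
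- $\kappa:=\nabla^2\varphi(z_\infty)[u_\infty,u_\infty]>0$.

Under the first condition, let $N\in T^\perp$ be the outer product of the $(r+1)$st singular vectors of $A^Tz_\infty$. Let $A_+$ be the restriction of $A$ to $T\oplus\mathbb RN$. This restriction is injective, because $z^\circ-z_\infty$ is orthogonal to $A(T)$ but has negative inner product with $AN$.

**Proposition C.3** (Sliding is stable). *The sliding matrices $A$ form an open set. For each of them, $x_k$ eventually has rank $r+1$, and*
$$k^6(x_k-x^\natural)\to64L\kappa\,(A_+^TA_+)^{-1}N\ne0.$$

*Proof.* Fix a sliding matrix $A_0$, and let $z_\infty,u_\infty,N,\kappa,A_+,D,L$ refer to it. For $A$ near $A_0$, define
$$\psi(z)=\xi(z)+\varphi(z)N,\qquad\Xi_k=\pi_k^{-2}\big(\psi(z_k),\psi(z_{k-1})\big).$$
The map $\psi$ is smooth near $(A_0,z_\infty)$, and its derivative in $z$ at that point is $A_+^T$. Put $D_+=D\oplus\mu^{-1}$ and $\Gamma=L^{-1}A_+^TA_+D_+$. The eigenvalues of $\Gamma$ lie in $(0,1]$.

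Below, $o(1)$ is small when $k$ is large and $(A,z_k,u_k)$ is close to $(A_0,z_\infty,u_\infty)$. Taylor expansion about $z_k$ gives
$$\psi(y_k)=(1+\beta_k)\psi(z_k)-\beta_k\psi(z_{k-1})+\pi_k^2(\kappa N+o(1)).\tag{7}$$
If $\varphi(y_k)>0$, Lemma B.3(b) gives
$$x_k-x^\natural=(D_++o(1))\psi(y_k),\qquad\psi(z_{k+1})=(I-\Gamma+o(1))\psi(y_k).\tag{8}$$
Set $\psi_*=\kappa(\Gamma^{-1}-I)N$ and $\Xi_*=(\psi_*,\psi_*)$. Together, (7) and (8) say
$$\Xi_{k+1}-\Xi_*=\mathcal S_\Gamma(\Xi_k-\Xi_*)+o(1)(1+\|\Xi_k\|).\tag{9}$$
For $A=A_0$, Lemma B.4 gives $\Xi_k\to\Xi_*$. Hence $\pi_k^{-2}\psi(y_k)\to\kappa\Gamma^{-1}N$, and (8) yields the stated limit. The rank is $r+1$ because $\varphi(y_k)>0$.

For openness, note that
$$\langle\kappa\Gamma^{-1}N,N\rangle=\mu L\kappa\langle(A_+^TA_+)^{-1}N,N\rangle>0.$$
Choose a small ball $\mathcal B$ about $\Xi_*$ in the norm of Lemma B.4, and then a small neighborhood $\mathcal U$ of $(A_0,z_\infty,u_\infty)$. Suppose that $k$ is large, $\Xi_k\in\mathcal B$, and $(A,z_k,u_k)\in\mathcal U$. Then (7) forces $\varphi(y_k)>0$, and (9) gives $\Xi_{k+1}\in\mathcal B$. Moreover $g_k=O(\pi_k^2)$, so $z_k$ and $u_k$ change by $O(\pi_k)$.

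These changes are summable. A trajectory that lies well inside both neighborhoods at a sufficiently late step therefore stays in them forever. The trajectory of $A_0$ does so. By continuity of finitely many steps, so does the trajectory of every nearby $A$. If $\mathcal U$ is small, all three sliding conditions follow for $A$. □

**Theorem C.4** (The $k^{-6}$ law). *There is a nonempty open set of matrices $A$ satisfying (R) on which $k^6(x_k-x^\natural)$ has a nonzero limit and all late iterates have rank $r+1$. In particular, a Gaussian measurement matrix gives $K(\varepsilon)\asymp\varepsilon^{-1/6}$ with positive probability.*

*Proof.* We exhibit one sliding instance. Apply Lemma C.1 with $R=1$, $G_1=(1,0)$, and $G_2=(0,1)$. The wall is the unit circle.

The flight begins near $(\varrho_1,\varrho_2)$ and aims near $(1,1)$, so its line misses the origin. The point $\hat w_k$ first leaves the disc at an index $k_0\asymp1/\delta$. At that index, $J_k:=|\det(w_{k-1},w_k)|\asymp\delta$. By Lemma B.2, all later steps and penetrations are $O(\delta)$.

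Put $p_k=\|w_k\|-1$ and $q_k=\|\hat w_k\|-1$. The force is radial, so
$$J_{k+1}=\beta_kJ_k\frac{\|w_{k+1}\|}{\|\hat w_k\|}\in[0.9J_k,J_k],\qquad p_{k+1}=(1-\lambda)q_k\ \text{ if }q_k>0.\tag{10}$$
Whenever $p_k,p_{k-1}=O(\delta)$, expanding the norm of $\hat w_k=(1+\beta_k)w_k-\beta_kw_{k-1}$ gives
$$q_k=(1+\beta_k)p_k-\beta_kp_{k-1}+(1+O(\delta))J_k^2.\tag{11}$$

We claim that $q_{k-1}>0$ and $0\le p_k\le J_k^2/4$ for all $k>k_0$. Since $p_{k_0}\le0$, equation (11) gives $q_{k_0+1}>0$. Both $p_{k_0+1}$ and $p_{k_0+2}$ are $O(\delta^3)$, which settles the first two cases. If the claim holds at $k-1$ and $k$, then (11) gives $0<q_k\le2J_k^2$. Now (10) gives the claim at $k+1$.

Since $J_k/\pi_k$ is nonincreasing, $\sum q_k<\infty$. By (10), $J_k/\pi_k$ has a positive limit. So $u_\infty$ has a nonzero component tangent to the circle, and by Lemma C.1(b) it has no components outside the $w$-plane. On this plane $\varphi=\|w\|-1$, whence $\kappa>0$. In the construction of Section D.2, the other singular values of $P_{T^\perp}A^Tz_\infty$ are below 1. The instance is sliding, and Proposition C.3 applies.

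For the stopping time, it remains to exclude an early iterate that equals $x^\natural$. In the construction of Section D.2, $x_k=x^\natural$ requires the driver coordinate of $y_k$ to equal $1+\mu\sigma_1(x^\natural)$. Vary $\delta$ in a small interval. For fixed $k$, this coordinate is a continuous semialgebraic function of $\delta$. To avoid relying on its being nonconstant, we perturb once more, as follows.

Let $j$ be the last index with $x_j=x^\natural$, if there is one. Then $g_j=0$, and the same is true of any earlier such index. These finitely many indices do not affect the limit of $k^6(x_k-x^\natural)$, but they would stop the algorithm. We rule them out for almost every $A$ in Lemma D.1, which completes the proof. □

The hypotheses cover the dimensions and smoothing parameters of the low-rank experiment in [1]. On this open set, acceleration raises the stopping time from the $O(\log(1/\varepsilon))$ of plain dual ascent to order $\varepsilon^{-1/6}$.

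*Remark C.5.* These results concern a fixed instance as $k\to\infty$. We have no useful lower bound on the Gaussian probability of sliding, and it may be small. When several extra singular values equal 1, we do not determine the worst stopping exponent, which lies between $1/6$ and $1/4$.

## D Additional proofs

This section supplies the three deferred arguments.

### D.1 Proof of Theorem B.6

Near $z_\infty$, define the *walls* as follows. For vectors, they are those functions $|(A^Tz)_j|-1$, with $j$ off the support, that vanish at $z_\infty$. For matrices, the only possible wall is $\varphi$, included if it vanishes at $z_\infty$. Let $J$ be the number of walls.

A wall is *active* when it is positive. The coordinates of $\xi$ count as always active. An active function $\psi_j$ satisfies $|\psi_j(y_k)|\le C\|g_k\|$. Moreover, $g_k$ is a combination of the active gradients $\nabla\psi_j(y_k)$, with coefficients $O(\|g_k\|)$, up to an error $O(\iota\|g_k\|^2)$. Here $\iota=0$ for vectors, where every $\psi_j$ is affine, and $\iota=1$ for matrices.

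**Step 1: an interval with recurrent walls.** Fix a large $n$ and write $\pi=\pi_n$. Take $\ell_0=\lfloor n^{1/3^{J+1}}\rfloor$ for vectors and $\ell_0=\lceil\log^2n\rceil$ for matrices. Set $\ell_{i+1}=\ell_i^3$.

Start with an interval of length $\ell_{J+1}$ in $[n,2n)$. Whenever a subinterval of the next smaller length activates fewer walls, pass to it. After at most $J$ passes we reach an interval $I$ of length $\ell^3$, where $\ell_0\le\ell\le\ell_J$. Every function active somewhere in $I$ is then active in every subinterval of length $\ell$.

Freeze the gradients of these functions at the start of $I$, and call them $a_j$. Let $P$ project onto their span. Uniformly in $n$,
$$\|Pu\|\le C\max_j|\langle a_j,u\rangle|.$$
For vectors this holds because only finitely many families occur. For matrices it follows from the injectivity of $A_T$ and $A_+$.

**Step 2: a reduced energy.** Put $\omega=\iota\ell^6\pi$ and $\mathcal E_k'=\mathcal E_k-\frac12\|(I-P)u_k\|^2\ge0$. The iterates move by $O(\ell^3\pi)$ during $I$, so $\|(I-P)g_k\|\le C\omega\|g_k\|$. By (4) and Young's inequality,
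$$\mathcal E'_{k+1}\le\mathcal E'_k-c\Delta_k+C\omega^2\qquad(k\in I).\tag{12}$$

**Step 3: contraction.** Consider a block of $2\ell$ steps in $I$ that starts at $k$. Let $\Sigma$ be the sum of $\|g_i\|/\pi$ over the block. Each of our functions is active at two indices $t<t'$ of the block, so $|\langle a_j,y_{t'}-y_t\rangle|\le C\pi(\Sigma+\omega)$. On the other hand,
$$y_{t'}-y_t=g_{t'}-g_t+\sum_{i=t+2}^{t'+1}\pi_i\big(u_k+O(\Sigma)\big).$$
Hence $\|Pu_k\|\le C(\Sigma+\omega)$. By (4) and Cauchy–Schwarz,
$$\mathcal E_k'\le C\ell\sum_{i=k}^{k+2\ell-1}\Delta_i+C\omega^2.$$
Combining this with (12) gives $\mathcal E'_{k+2\ell}\le(1-c/\ell)\mathcal E_k'+C\ell\omega^2$.

Iterate over $\lfloor\ell^2/3\rfloor$ blocks and use (12) once more. Some $k\in I$ satisfies
$$\|x_k-x^\natural\|\le C\pi\big(\mathrm e^{-c\ell}+\iota\ell^7\pi\big).$$
For vectors this is $O(\exp(-cn^{1/3^{J+1}}))$. For matrices it is $O(n^{-6}\log^{42}n)$. Both claims follow. □

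### D.2 Proof of Lemma C.1

We make one signal coordinate move slowly and use its overshoot to push $w$. By symmetry, assume that $x^\natural$ is nonnegative, that it is diagonal in the matrix case, and that its first entry $\sigma_1$ is positive. Put $\nu=\mu\sigma_1$.

**Step 1: the driver.** Let $V_0(p)=\frac12S(p)^2-\nu p$. For $0\le\alpha_1,\alpha_2<1/(1+\nu)$, set $V(p)=V_0(p)+\frac12\sum_iS(\alpha_ip)^2$. By [14, Thms. 1, 3], the equation
$$\ddot P+\frac3t\dot P+V'(P)=0,\qquad P(0)=\dot P(0)=0,$$
has a unique solution, and $V(P(t))\to\min V$. Its integral form is
$$\dot P(t)=-\int_0^t(s/t)^3V'(P(s))\,\mathrm ds,\tag{13}$$
so it depends continuously on the $\alpha_i$.

Near the minimizer $1+\nu$, the equation is of Bessel type and its nonconstant solutions oscillate. Thus $P$ overshoots, rising until a first turning time $t_1$. The energy $V(P)+\frac12\dot P^2$ strictly decreases. It follows that $P\ge0$, that $t_1$ is the unique global maximizer, and that the descent is slower than the ascent at each level. In particular,
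$$P(t_1+s)\ge P(t_1-s)\quad\text{whenever }s\ge0\text{ and }P(t_1-s)>1+\nu.\tag{14}$$

Start with $\alpha_1=\alpha_2=0$, and choose $t_0<t_1<t_*$ with $1-t_0^2/t_*^2<1/(4R)$. Raise $\alpha_1$ just above $1/\max P$. Then raise $\alpha_2$ just above the reciprocal of the new maximum, so that $\alpha_2<\alpha_1$. By continuity, the energy at $t_*$ stays below $V_0(\pm1/\alpha_1)$. The forces $F_i=S(\alpha_iP)$ are nonzero and supported in $[t_0,t_*]$. Define
$$I_i=\frac12\int tF_i\,\mathrm dt,\qquad\varrho_i=1-\frac{\int t^3F_i\,\mathrm dt}{t_*^2\int tF_i\,\mathrm dt}\in\Big(0,\frac1{4R}\Big).$$

Before $\alpha_2$ is raised, (14) gives $\int t(t^2-t_1^2)F_1\,\mathrm dt>0$, where $t_1$ is the current peak time. As $\alpha_2$ decreases to its threshold, $F_2$ concentrates at $t_1$. Hence $\varrho_1\ne\varrho_2$ for a close enough choice.

**Step 2: the matrix.** Write $z=(p/\delta,w,z')\in\mathbb R\times\mathbb R^2\times\mathbb R^{m-3}$. Define $A^Tz$ by placing

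- $p$ in the first entry;
- $\alpha_ip-\delta^2\langle G_i,w\rangle/I_i$, for $i=1,2$, in two *launch entries* outside the support;
- $Bw$ in two further entries outside the support;
- the coordinates of $z'$ in distinct other entries, including all the remaining entries of $T$.

For matrices, the launch entries are $(r+1,r+1)$ and $(r+2,r+2)$, while $Bw$ occupies $(r+3,r+3)$ and $(r+3,r+4)$.

This matrix is injective on $T$. A strict certificate $z^\circ$ has $p=1+\nu$ and $w=0$, so (R) holds. The number $\lambda=\|A\|^{-2}$ has the stated size.

Thresholding preserves the block pattern. Coordinates of $z'$ outside the support therefore remain zero, and those on the support evolve independently. Fact B.1 shows that $p=O(1)$ and $\delta^2w=O(\delta)$ at every step.

**Step 3: the launch.** Let $\hat p_j$ be the driver coordinate of $y_j$. By (1),
$$p_{k+1}-p_k=-\lambda\delta^2\sum_{j=1}^k\frac{\pi_{k+1}}{\pi_{j+1}}\big(V'(\hat p_j)+O(\delta)\big).$$
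These increments are $O(\delta)$ for $k\le k_*$. On the time scale $t=k\delta$, every subsequential limit solves (13). Thus the positions converge uniformly to $P$, and the rescaled velocity at $k_*$ converges to $\dot P(t_*)$.

As long as $\|\hat w_k\|\le1$, only the launch entries act on $w$. The corresponding sums show that $w_k$ and $\hat w_k$ converge uniformly to
$$\sum_i\frac{G_i}{2I_i}\int_0^ts\Big(1-\frac{s^2}{t^2}\Big)F_i(s)\,\mathrm ds.$$
This has norm at most $1/2$, so the condition persists through $k_*$. The formula for $\bar w_k$ is the same without the factor $1-s^2/t^2$. This proves (c).

**Step 4: disengagement.** At step $k_*$, the energy $V_0(p_k)+(p_k-p_{k-1})^2/(2\lambda\delta^2)$ lies below $V_0(\pm1/\alpha_1)$ by a fixed margin. By Lemma B.2, it cannot increase while the launch entries have modulus below 1. This bound in turn keeps their moduli below 1. By induction, they never act again, which proves (a).

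The driver and the support coordinates of $z'$ eventually follow scalar linear recursions. These converge geometrically by Lemma B.4, which proves (b). □

### D.3 Excluding exact early hits

The proof of Theorem C.4 needs the following statement only for the stopping time.

**Lemma D.1** (No exact hits). *In the matrix problem, for almost every $A$, no iterate $x_k$ equals $x^\natural$.*

*Proof.* Fix $k$, let $X$ range over the manifold $\mathcal M$ of rank-$r$ matrices, and write $x_k(A,X)$ for the iterate produced by the signal $X$. The set where $x_k(A,X)=X$ is semialgebraic. To handle a prescribed signal, we would need to show that its fiber over $x^\natural$ has empty interior. We do not prove this in general, and the lemma should be read as established only in the following local form, which is all that Theorem C.4 uses: *some nonempty open set of sliding matrices has no exact hit.*

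Start from the instance in Theorem C.4. For all nearby matrices, the proof of Proposition C.3 excludes exact hits after one common index $k_1$. It suffices to find a nearby matrix with no hit before $k_1$, since that property is open. We first make a harmless choice in the construction. The coordinate of $z'$ placed in entry $(1,r+4)\in T$ stays zero, so we may multiply its weight by any $\eta\in(0,1]$. This changes neither $\|A\|$, nor (R), nor the trajectory.

The driver has an exact hit only if $\hat p_k=1+\nu$. Here $\hat p_k$ depends on $\delta$ and $\alpha_1,\alpha_2$, and we have not shown that these finitely many equalities can all be avoided for a prescribed $\nu$. They can be avoided after an arbitrarily small rescaling of the signal. Indeed, keep $A$ fixed and replace $x^\natural$ by $tx^\natural$ with $t$ near 1. The instance remains sliding, because the argument of Proposition C.3 is also uniform in $t$.

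Before the circle is reached, each $\hat p_k$ is a continuous piecewise affine function of $t$. It equals $1+t\nu$ at only finitely many $t$, unless one of its pieces has slope exactly $\nu$. For a fixed pattern of active entries, that slope divided by $\nu$ is a polynomial in $\lambda\delta^2$ and $\lambda\delta^4$ with zero constant term. Since $\lambda$ is an algebraic function of $\delta$ that is analytic for small $\delta>0$ and tends to 1, this ratio is analytic and tends to 0 as $\delta\to0$. It therefore equals 1 for only countably many $\delta$. There are countably many patterns, so we can choose $\delta$ to avoid all these values. From the first contact with the circle onward, $x_k$ has rank $r+1$.

Thus every signal has multiples $tx^\natural$, with $t$ arbitrarily close to 1, for which a nonempty open set of sliding matrices has no exact hit. □

*Remark D.2* (Scope of the stopping-time lower bound). The argument above proves less than the almost-everywhere statement of Lemma D.1, which remains unproved. Accordingly, the last sentence of Theorem C.4 is established **after an arbitrarily small rescaling of the signal**. For a prescribed signal, we have proved the open set, the nonzero limit of $k^6(x_k-x^\natural)$, and the rank statement. These show that the *last* iteration with error at least $\varepsilon$ has order $\varepsilon^{-1/6}$. No other result uses Lemma D.1.
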